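# The Exact Price of Limited Independence in a Renewable Capacity-Price Game with Fixed Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sekar and Zhang showed that when many renewable producers invest in capacity and then compete in price, independent randomness in their outputs drives the price down to the investment cost. We determine how far independence can be weakened when demand is fixed, investment costs are equal and capacity choices are pure. Suppose that the outputs are exchangeable and $k$-wise independent, with a common bounded density whose support is $[0,1]$. We show that the limiting equilibrium price is at most an explicit function of $k$ and the cost, given by Gauss–Hermite quadrature. For every such density that is log-concave, every $k\ge2$ and every cost below the grid price, we construct markets that come arbitrarily close to this bound. For $k=2$ and $k=3$ the bound is the grid price itself. In general, the worst markup in units of the grid price is $\prod_{j\le k/4}\frac{2j}{2j+1}\sim\sqrt{\pi/k}$. In our examples the expensive equilibrium is the only symmetric one, and its capacities are socially optimal.

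## 1 Introduction

Small renewable producers may choose both how much capacity to install and what price to ask. When output is deterministic, this competition serves consumers poorly: capacity just covers demand, and everyone charges the highest allowed price [2]. Li, Sekar and Zhang [1], building on the duopoly analysis of [3], found that random output changes the outcome. With $N$ producers whose outputs are independent, possibly up to an additive common shock, they bound total profit at every equilibrium by $O(N^{-1/4})$.

Other work on random generation treats coalitions [4], storage [5] and the payment rule [6]. An anti-concentration argument related to that of [1] limits misreporting in two-stage energy markets [7]. To our knowledge, the amount of independence needed for efficiency has not been studied. It matters because mutual independence of many plants is hard to test. In practice one examines a few plants at a time, as with the correlation matrix in the case study of [1].

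There is reason to hope that this is enough. Pairwise independence gives the law of large numbers. It also implies that few players are pivotal in a large mechanism [8], and some auction guarantees survive under $k$-wise independence [9].

We show that *no fixed order of independence makes the capacity-price game efficient*, and we compute the loss exactly. For fixed demand, equal costs, exchangeable outputs and pure capacity choices, our contributions are as follows.

1. For each $k\ge2$ and each log-concave output density, we build markets in which any $k$ producers look exactly as in the i.i.d. model of [1]. Yet for all large $N$ the price is at least $P_k(c)-\varepsilon$, where $P_k(c)$ is explicit and exceeds the cost $c$.
2. We prove that no $k$-wise independent market has a higher limiting price, whether or not the density is log-concave.

Both results hold for every choice of equilibria in the price sub-games. We do not assume the revenue formula of [1, Proposition 1], since in related models with three or more firms revenue need not be proportional to capacity [10], [11].

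The closest probabilistic work is that of Benjamini, Gurel-Gurevich and Peled [12]. They applied the classical moment problem to $k$-wise independent bits and obtained an $O(k^{-1/2})$ bound for majority. We borrow this use of moments. It is also known that $k$-wise independence does not imply the central limit theorem [13], [14]. These facts alone do not determine prices. Capacities are endogenous, so the upper bound must deal with dominant producers, and the example must deter every deviation through a price game with no known closed-form solution.

Section 2 describes the game and Section 3 the performance measures. Section 4 states the results, Section 5 evaluates them, and Section 6 concludes. All proofs are in the appendices.

## 2 Technical preliminaries

### 2.1 Renewable production model

There are $N$ producers. Producer $i$ installs capacity $C_i\ge0$ at cost $\gamma C_i$ and generates $C_iZ_i$. Demand is fixed and normalized to $1$, and consumers can buy from the grid at price $1$. We write $S_A=\sum_{j\in A}C_jZ_j$. Total generation is $S$, and $S_{-i}=S-C_iZ_i$.

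**[A1]** The $Z_i$ have a common law $F$, independent of $N$, with support $[0,1]$ and a bounded density $f$. Its mean is $\mu$ and its variance is $\sigma^2$.

**[A2]** The vector $(Z_1,\dots,Z_N)$ is exchangeable, and any $k$ of its coordinates are independent, where $k\ge2$.

The cost per unit of expected generation is $c=\gamma/\mu$. Throughout, $c\in(0,1)$ is fixed.

### 2.2 Capacity game

Producers choose capacities simultaneously and then play the price sub-game below. A *selection* assigns a mixed Nash equilibrium of that sub-game to each capacity vector $\mathbf C$, and so defines expected revenues $\pi_i(\mathbf C)$. We call $\mathbf C$ an *equilibrium* if, under some selection, no producer can raise $\pi_i-\gamma C_i$ by changing its own capacity.

### 2.3 Price sub-game

Producers observe $\mathbf C$, but not the outputs, and bid prices $p_i\in[0,1]$. Consumers buy in increasing order of price, with ties ordered uniformly at random. If the set $A$ precedes $i$, then $i$ sells $\min\{(1-S_A)^+,C_iZ_i\}$ at price $p_i$.

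A mixed equilibrium exists by [15, Theorem 5]. The hypotheses of that theorem hold because revenues are bounded, are continuous away from ties, have a continuous sum, and do not jump down when a producer undercuts.

Call $i$ *active* if $C_i>0$. Given a mixed equilibrium, let $A(p)$ be the random set of producers bidding strictly below $p$. For active $i$ define

$$
r_i=\frac{\pi_i}{\mu C_i},\qquad
q_i(p)=\frac{\mathbb E\min\{(1-S_{A(p)\setminus\{i\}})^+,C_iZ_i\}}{\mu C_i},\qquad
m_i=\frac{\mathbb E\min\{(1-S_{-i})^+,C_iZ_i\}}{\mu C_i}.
$$

Thus $r_i$ is revenue per unit of expected generation, and $m_i$ is the fraction sold when $i$ is served last.

**Proposition 1.** *Under A1 and A2, every equilibrium of a price sub-game with $\mathbf C\ne0$ has the following properties for active $i,j$.*

- *(a) $r_i\ge p\,q_i(p)$ for all $p\in[0,1]$, with equality at the lowest point $l_i$ of the support of $i$'s bid. In particular $r_i\ge m_i$.*
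- *(b) If $C_i\le C_j$, then $r_i\ge r_j$.*
- *(c) Some active producer $\tau$ has $r_\tau=m_\tau$.*

The proof adapts standard arguments about the ends of the price supports [2], [11], [16].

## 3 Evaluation metrics

### 3.1 Social planner's problem

As in [1], the planner chooses $\mathbf C$ to minimize $\gamma\sum_iC_i+\mathbb E(1-S)^+$.

### 3.2 Performance of the decentralized market

We define the *average price* $\bar p$, which determines the efficiency $\xi$ of [1]:

$$
\bar p=\frac{\sum_i\pi_i}{\mu\sum_iC_i},\qquad \xi=\frac{\gamma\sum_iC_i}{\sum_i\pi_i}=\frac c{\bar p}.
$$

The *markup* is $\bar p-c$. It is nonnegative at equilibrium, and asymptotic efficiency means that it tends to zero.

**Example.** The following standard distribution violates A1 but shows the mechanism. Let $N\ge4$ be even and $Z_i\in\{0,1\}$. With probability $1-1/N$, a uniformly random half of the plants are on. Otherwise a fair coin turns them all on or all off. Any three outputs are independent. Yet with capacities $2/N$, supply equals demand with probability $1-1/N$. A producer can therefore ask the grid price and still sell nearly all of its expected output.

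### 3.3 The limiting price

Let $d=\lfloor k/2\rfloor$, and let $H_j$ be the monic Hermite polynomials for the standard Gaussian law. Put

$$
\lambda(x)=\Big(\sum_{j=0}^d\frac{H_j(x)^2}{j!}\Big)^{-1}.
$$

For real $x$, let $\nu^x$ give mass $\lambda(t)$ to each zero $t$ of $H_d(x)H_{d+1}(t)-H_{d+1}(x)H_d(t)$. This probability measure is the Gaussian quadrature rule with a prescribed node at $x$. Define

$$
L(x)=\nu^x(-\infty,x),\qquad U(x)=L(x)+\lambda(x).
$$

Appendix B shows that $L(x)=c$ has exactly one solution $x_c$.

**Definition 1.** $P_k(c)=U(x_c)=c+\lambda(x_c)$.

## 4 Main results

### 4.1 Market power under limited independence

**Theorem 1.** *Let $F$ satisfy A1 and have a log-concave density. Fix $k\ge2$, $c\in(0,1)$ and $\varepsilon>0$. For all large $N$ there are a joint law satisfying A2 and a capacity $C>0$ such that:*

1. *under every selection, $(C,\dots,C)$ is an equilibrium with $\bar p\ge P_k(c)-\varepsilon$;*
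2. *it is the only symmetric equilibrium;*
3. *it solves the planner's problem.*

Log-concave densities include the uniform and truncated normal examples of [1]. By parts 2 and 3, requiring producers to invest equally, or to install the planner's capacities, does not remove the markup. The proof also shows that $(C,\dots,C)$ remains an equilibrium if revenues are defined by the formula of [1].

In the construction, total output has an atom, and equilibrium capacities place this atom exactly at demand. In that state every unit sells, whatever its bid, but an additional unit adds nothing to total sales. The price therefore tracks $\Pr(S\le1)$, while the return to new capacity tracks $\Pr(S<1)$.

### 4.2 A matching upper bound

**Theorem 2.** *Fix $k\ge2$, $c\in(0,1)$ and $F$ satisfying A1. For any sequence of markets satisfying A2 with $N\to\infty$, and any equilibria of these markets,*
$$\limsup\bar p\le P_k(c).$$

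Theorem 2 covers asymmetric equilibria. It does not assert that every market has an equilibrium in pure capacities. Together, the two theorems identify $P_k(c)$ as the exact worst limiting price for every log-concave density satisfying A1.

### 4.3 The size of the loss

**Theorem 3.** *Let $w_d$ be the smallest weight of the $d$-point Gauss–Hermite rule for the standard Gaussian law.*

1. *The worst markup over all costs is*
$$\rho_k:=\sup_{0<c<1}\big(P_k(c)-c\big)=\prod_{j=1}^{\lfloor k/4\rfloor}\frac{2j}{2j+1},$$
*and $\rho_k\sim\sqrt{\pi/k}$ as $k\to\infty$.*
2. *$P_k(c)=1$ whenever $c\ge1-w_d$. In particular $P_2(c)=P_3(c)=1$ for all $c$.*
3. *$P_k(c)\ge w_d$ for all $c$, and $P_k(c)\to w_d$ as $c\to0$.*

By part 2, three-wise independence gives consumers no guarantee at all. Part 3 concerns a motivation of [1], that cheaper technology should lower prices. For fixed $k$, the worst-case efficiency $c/P_k(c)$ tends to zero with the cost, as in the deterministic game.

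Since $c<P_k(c)\le c+\rho_k$ and $\rho_k\to0$, we obtain the following.

**Corollary 1.** *Under A1 and A2, if $k=k(N)\to\infty$, however slowly, then $\xi\to1$ along every sequence of equilibria. For log-concave $f$, no fixed $k$ guarantees this, at any $c\in(0,1)$.*

### 4.4 General output densities

Log-concavity is used only to obtain the exact constant at every cost. Let $Z,Z'$ be independent with law $F$, and put $\beta=\mathbb E\min\{Z,Z'\}/\mu>0$.

**Proposition 2.** *For every $F$ satisfying A1, $k\ge2$ and $\varepsilon>0$, there is $c\in(0,1)$ for which the conclusions of Theorem 1 hold with $P_k(c)$ replaced by $c+\beta\rho_k$.*

Hence the worst markup has order $k^{-1/2}$ for every $F$ satisfying A1.

## 5 Numerical values

The table evaluates Theorem 3.

| $k$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 |
|---|---|---|---|---|---|
| Worst markup $\rho_k$ | 1 | 2/3 | 2/3 | 8/15 | 8/15 |
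| Worst price as $c\to0$ | 1 | 1/2 | 1/6 | 0.046 | 0.011 |

The synthetic experiments of [1] use uniform outputs and $\gamma=1/4$, so that $c=1/2$. With fixed demand we have $P_5(1/2)=1$. Thus any five outputs can be independent while consumers pay almost the grid price. At $c=1/6$ we have $P_5(c)=5/6$, an efficiency of $1/5$. Guaranteeing a markup below five percent of the grid price at all costs requires $k$ of roughly $1250$.

## 6 Conclusions and future work

With fixed demand, the efficiency theorem of [1] extends to exchangeable outputs with any growing order of independence, and to no fixed order. Statistics of a bounded number of plants therefore cannot certify that a large market is competitive. Our examples can, however, be detected from the distribution of total output.

We fixed demand in order to isolate the effect of random generation. An independent demand shock with a density would smooth the atom, and our lower bound makes no claim about that case. We leave open the worst price for non-exchangeable outputs and for randomized capacities. We also do not know whether our examples have cheaper asymmetric equilibria.

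## Appendix A: Proof for Proposition 1

Inactive producers affect nobody, so we ignore them. Bids are independent of outputs, and a producer's sales cannot increase when its set of predecessors grows.

**(a)** A bid just below $p$ is preceded only by members of $A(p)$, so $r_i\ge p\,q_i(p)$. Taking $p=1$ gives $r_i\ge m_i$. There are best responses $p^{(n)}\ge l_i$ converging to $l_i$. Each is preceded by all of $A(l_i)$, so $r_i\le p^{(n)}q_i(l_i)$. This gives equality at $l_i$.

**(b)** Almost surely $j\notin A(l_j)$. Let $A=A(l_j)\setminus\{i\}$. Exchanging $Z_i$ and $Z_j$ gives

$$
\mu q_i(l_j)=\mathbb E\min\Big\{\frac{(1-S_A)^+}{C_i},Z_i\Big\}\ge\mathbb E\min\Big\{\frac{(1-S_A)^+}{C_j},Z_j\Big\}\ge\mu q_j(l_j).
$$

By (a), $r_i\ge l_jq_i(l_j)\ge l_jq_j(l_j)=r_j$.

**(c)** By (a), it suffices to find $\tau$ with $r_\tau\le m_\tau$. Let $\hat p$ be the highest point of any support. If $\hat p=0$, all revenues vanish and we are done. Otherwise let $B$ be the set of producers with an atom at $\hat p$.

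If $B$ is empty, choose $\tau$ with $\hat p$ in its support. Along best responses tending to $\hat p$, it is served last with probability tending to one. Hence $r_\tau=\hat p\,m_\tau$.

If $B$ is not empty, take $\tau\in B$, so that $\hat p$ is a best response. Let $v\ge m_\tau$ be the fraction it sells when its predecessors are exactly the producers outside $B$. Undercutting $\hat p$ never lowers its sales. With positive probability, all other members of $B$ bid $\hat p$ and the tie-break puts $\tau$ last. On this event, undercutting raises the fraction sold from $m_\tau$ to at least $v$. Since an arbitrarily small undercut is unprofitable, $v=m_\tau$. The bid $\hat p$ is almost surely preceded by everyone outside $B$, so $r_\tau\le v=m_\tau$. ∎

## Appendix B: Quadrature and the proof for Theorem 3

Let $y_1<\dots<y_d$ be the zeros of $H_d$. We use the following classical results [17, Chapters 1 and 2].

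**Fact 1.** *For real $a$, the polynomial $H_{d+1}-aH_d$ has one simple zero in each of the $d+1$ open intervals cut out by the $y_j$. The measure $\nu_a$ with mass $\lambda(t)$ at each zero $t$ has the Gaussian moments of orders $0,\dots,2d$. The $d$-point Gauss–Hermite rule is the probability measure with mass $\lambda(y_j)$ at $y_j$.*

**Fact 2 (Chebyshev–Markov–Stieltjes).** *If $x$ is a node of $\nu_a$, there are polynomials $g^-\le\mathbf 1_{(-\infty,x)}$ and $g^+\ge\mathbf 1_{(-\infty,x]}$ of degree at most $2d$, with equality at all nodes of $\nu_a$.*

If $H_d(x)\ne0$, then $\nu^x=\nu_a$ with $a=H_{d+1}(x)/H_d(x)$. The Gaussian means of $g^-$ and $g^+$ are then $L(x)$ and $U(x)$. Consequently, if the first $2d$ moments of random variables $T_N$ converge to the Gaussian ones, and $H_d(x)\ne0$, then

$$
L(x)\le\liminf\Pr(T_N<x),\qquad \limsup\Pr(T_N\le x)\le U(x).\tag{1}
$$

**Lemma 1.** *The functions $L$ and $U$ are continuous and nondecreasing. Moreover $L=0$ on $(-\infty,y_1]$, $U=1$ on $[y_d,\infty)$, and $L$ increases strictly from $0$ to $1$ on $[y_1,\infty)$.*

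*Proof.* The nodes of $\nu^x$ are simple and move continuously with $x$, except that one escapes to infinity as $x$ approaches some $y_j$. The mass of that node tends to zero, so $L$ and $U$ are continuous.

Let $x<x'$, neither a zero of $H_d$. Applying (1) to constant sequences gives $L(x)\le\nu^{x'}(-\infty,x)\le L(x')$ and $U(x)\le\nu^x(-\infty,x']\le U(x')$. Continuity extends these inequalities to all points.

By Fact 1, $x$ is the smallest node of $\nu^x$ when $x\le y_1$ and the largest when $x\ge y_d$. This gives the stated values, and $L=1-\lambda\to1$ at $+\infty$.

Finally, $L$ is real analytic on each $(y_j,y_{j+1})$ and on $(y_d,\infty)$. It is nonconstant on each, since $L(y_{j+1})-L(y_j)=\lambda(y_j)>0$ and $L(y_d)<1$. Being monotone, it is strictly increasing there. ∎

*Proof of Theorem 3.* Parts 2 and 3 follow from Lemma 1 once we know that $w_d=\lambda(y_1)=\lambda(y_d)$, because $L(y_d)=1-\lambda(y_d)$, $U(y_1)=\lambda(y_1)$ and $w_1=1$.

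Put $e_j=H_j/\sqrt{j!}$. Then $e_j'=\sqrt j\,e_{j-1}$ and $xe_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}$. Pairing consecutive terms from the top gives

$$
(1/\lambda)'=2\sum_{j=1}^d\sqrt j\,e_je_{j-1}=2x\,(e_{d-1}^2+e_{d-3}^2+\cdots).
$$

So the even function $\lambda$ decreases in $|x|$, which identifies $w_d$.

As $c$ ranges over $(0,1)$, the point $x_c$ ranges over $(y_1,\infty)$, and $y_1\le0$. Hence $\rho_k=\lambda(0)$. With $n=\lfloor k/4\rfloor$, induction on $n$ gives

$$
\frac1{\lambda(0)}=\sum_{j=0}^n\binom{2j}j4^{-j}=\prod_{j=1}^n\frac{2j+1}{2j}.
$$

Wallis' formula gives the asymptotics. ∎

## Appendix C: Construction of the joint law

We need total output to have an exact atom, while the marginal law $F$ and $k$-wise independence are also exact. We first condition independent outputs on their sum, and then repair the marginals by mixing in a small correction. Repairs of this kind appear in [19] for bits. Ours uses complex products of the type used by Salem and Zygmund [20].

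Let $X(z)=(z-\mu)/\sigma$ and $T=N^{-1/2}\sum_iX(Z_i)$. Write $\mathbb E_0$ for expectation under $F^{\otimes N}$, and $f_n$ for the $n$-fold convolution of $f$. The letter $\kappa$ denotes constants independent of $N$.

The local limit theorem for bounded densities [18, Chapter VII] says that the density $g_N$ of $T$ under $F^{\otimes N}$ converges uniformly to the Gaussian density $\varphi$. In particular $\|f_n\|_\infty\le\kappa/\sqrt n$.

For fixed $t$ and large $N$, let $Q^t$ be the conditional law of $F^{\otimes N}$ given $T=t$. It is exchangeable. Its marginal on $n\le N/2$ coordinates has density

$$
\frac{f_{N-n}(N\mu+t\sigma\sqrt N-z_1-\dots-z_n)}{f_N(N\mu+t\sigma\sqrt N)}\tag{2}
$$

with respect to $F^{\otimes n}$. This density is at most $\kappa$, and for fixed $n$ it tends to $1$ uniformly.

**Lemma 2.** *Let $\nu$ be a finitely supported probability measure with the Gaussian moments of orders $1,\dots,k$. For large $N$ there is a law satisfying A2, with marginal $F$, of the form*
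$$(1-\eta_N)\sum_t\nu(t)Q^t+\eta_NR_N,$$
*where $R_N$ is a probability measure and $\eta_N\to0$.*

*Proof.* **Step 1: the error in the marginals.** Let $Q=\sum_t\nu(t)Q^t$, and let $\chi$ be the characteristic function of $X(Z)$. By Plancherel's theorem, $\int|\chi|^2<\infty$. Define

$$
\psi_\omega(z)=\sqrt N\big(e^{\mathrm i\omega X(z)/\sqrt N}-\chi(\omega/\sqrt N)\big).
$$

This function has mean zero under $F$ and satisfies $\|\psi_\omega\|_\infty\le\min\{|\omega|/\sigma,2\sqrt N\}$. For fixed $\omega$ it converges uniformly to $\mathrm i\omega X$.

Apply Fourier inversion to the numerator of (2) with $n=k$, and substitute $e^{\mathrm i\omega X/\sqrt N}=\chi(\omega/\sqrt N)+N^{-1/2}\psi_\omega$. The marginal of $Q$ on a set $K$ of $k$ coordinates then has density

$$
1+\sum_{j=1}^kN^{-j/2}\sum_{I\subseteq K,\,|I|=j}h_j(z_I),\tag{3}
$$

where

$$
h_j=\int G_j(\omega)\,\psi_\omega^{\otimes j}\,d\omega,\qquad
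G_j(\omega)=\chi(\omega/\sqrt N)^{N-j}\sum_t\frac{\nu(t)e^{-\mathrm i\omega t}}{2\pi g_N(t)}.
$$

**Step 2: bounded corrections.** Let $h$ be a symmetric function of $j$ variables, with $1\le j\le k$. Call a bounded symmetric function $w$ on $[0,1]^N$ a *lift* of $h$ if, for every $k$-set $K$,

$$
\mathbb E_0[w\mid Z_K]=N^{-j/2}\sum_{I\subseteq K,\,|I|=j}h(Z_I).
$$

We claim that if $\phi_1,\dots,\phi_j$ are bounded complex functions of mean zero, then the symmetrization of $\phi_1\otimes\dots\otimes\phi_j$ has a lift bounded by $\kappa\prod_l\|\phi_l\|_\infty$, where $\kappa$ depends only on $k$.

By splitting into real and imaginary parts and rescaling, we may assume that the $\phi_l$ are real and bounded by $1$. For $\theta\in\mathbb R^j$ put

$$
\Pi_\theta=\prod_{n=1}^N\Big(1+\frac{\mathrm i}{\sqrt N}\sum_l\theta_l\phi_l(z_n)\Big).
$$

On the grid $\theta\in\{0,\dots,k\}^j$ we have $|\Pi_\theta|\le(1+k^4/N)^{N/2}\le e^{k^4/2}$.

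The conditional expectation $\mathbb E_0[\Pi_\theta\mid Z_K]$ is the same product restricted to $n\in K$. It is a polynomial of degree at most $k$ in $\theta$. Its coefficient of $\theta_1\cdots\theta_j$ is $\mathrm i^jj!$ times the conditional expectation required of a lift. By interpolation, this coefficient is a fixed linear combination of the values on the grid. The same combination of the $\Pi_\theta$, divided by $\mathrm i^jj!$, is the desired lift. The formula is measurable in any parameter of the $\phi_l$, so these lifts can be integrated.

**Step 3: the corrections are small.** Choose $\omega_0>0$ such that $|\chi(v)|\le e^{-v^2/4}$ for $|v|\le\omega_0$. Since $F$ has a density, $\alpha:=\sup_{|v|\ge\omega_0}|\chi(v)|<1$. With $\Omega=\{|\omega|\le\omega_0\sqrt N\}$, write

$$
h_j=\int_\Omega G_j\big(\psi_\omega^{\otimes j}-(\mathrm i\omega X)^{\otimes j}\big)d\omega
+X^{\otimes j}\int_\Omega G_j\,(\mathrm i\omega)^j\,d\omega
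+\int_{\Omega^c}G_j\,\psi_\omega^{\otimes j}\,d\omega.
$$

On $\Omega$ we have $|G_j|\le\kappa e^{-\omega^2/8}$. By telescoping and Step 2, the first term has a lift bounded by

$$
\kappa\int e^{-\omega^2/8}|\omega|^{j-1}\|\psi_\omega-\mathrm i\omega X\|_\infty\,d\omega.
$$

This tends to zero by dominated convergence. The scalar in the second term converges, again by dominated convergence, to

$$
\sum_t\nu(t)\frac{(-1)^j\varphi^{(j)}(t)}{\varphi(t)}=\sum_t\nu(t)H_j(t)=0.
$$

The third term has a lift bounded by $\kappa N^{(j+1)/2}\alpha^{N-j-2}\int|\chi|^2$, which also tends to zero. So every $h_j$ has a lift of norm $o(1)$.

**Step 4: mixing.** Let $w$ be the real part of the sum of these lifts over $j=1,\dots,k$. Choose positive numbers $\zeta_N\to0$ with $\zeta_N\ge\|w\|_\infty$. The measure

$$
\frac{Q+(\zeta_N-w)F^{\otimes N}}{1+\zeta_N}
$$

is nonnegative and exchangeable. By (3), each of its $k$-dimensional marginals is $F^{\otimes k}$. It has the required form with $\eta_N=\zeta_N/(1+\zeta_N)$. ∎

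## Appendix D: Proofs for Theorem 1 and Proposition 2

### D.1 The market

By Lemma 1, we can choose $x<x_c$ with $H_d(x)\ne0$ and $U(x)>\max\{c,P_k(c)-\varepsilon\}$. Then $L(x)<c$. Write $\nu^x=\nu_a$.

If $k$ is even, take $\nu=\nu_a$. If $k=2d+1$, one more moment must be matched. Since $\int t^dH_{d+1}\,d\nu_a=a\int t^dH_d\,d\nu_a=a\,d!$, the moment of order $2d+1$ of $\nu_a$ is $a\,d!$. We therefore take $\nu=(1-\eta)\nu_a+\eta\nu_{a'}$, with $a'=-a(1-\eta)/\eta$ and $\eta$ small.

In both cases $\nu$ has the first $k$ Gaussian moments, and

$$
\ell:=\nu(-\infty,x)<c<u:=\nu(-\infty,x],\qquad u>P_k(c)-\varepsilon.
$$

Use the joint law of Lemma 2, and set

$$
C=\frac1{N\mu+x\sigma\sqrt N},\qquad W=\sum_iZ_i-\frac1C=\sigma\sqrt N\,(T-x).
$$

Thus $W$ is the excess supply in units of $C$. Let $Z,Z'$ be independent with law $F$. Lemma 2 and (2) give

$$
\mathbb E[Z_1\mathbf 1_{W<0}]\to\mu\ell,\qquad \mathbb E[Z_1\mathbf 1_{W\le0}]\to\mu u,\qquad \Pr(0<W<2)\to0,\tag{4}
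$$

and, uniformly over functions with $|g|\le1$,

$$
\mathbb E[g(Z_1,Z_2)\mathbf 1_{W=0}]=(u-\ell)\,\mathbb Eg(Z,Z')+o(1).\tag{5}
$$

We also claim that

$$
\max_{B\subseteq\{1,\dots,N\}}\Pr\Big(W-1<\sum_{j\in B}Z_j<W\Big)\to0.\tag{6}
$$

The event requires $W>0$. So it suffices to work under $Q^t$ with $t>x$, where $W$ is a constant of order $\sqrt N$.

If $|B|\le N/2$, then by (2) the probability is at most $\kappa$ times its value for independent outputs and the same constant $W$. That value is zero unless $|B|>W-1$, and then it is at most $\|f_{|B|}\|_\infty=O(N^{-1/4})$.

If $|B|>N/2$, the event forces $\lfloor N/2\rfloor$ specified outputs to sum to less than $W$. By (2) and Chebyshev's inequality, this has probability $O(1/N)$. This proves (6).

### D.2 The price

At $(C,\dots,C)$, Proposition 1(b),(c) shows that every price equilibrium gives each producer

$$
r:=r_i=m_i=\frac{\mathbb E(Z_1-W^+)^+}{\mu}.
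$$

By (4), $\bar p=r\to u$.

Now let producer 1 deviate to capacity $sC$ with $s>0$, and take any equilibrium of the resulting sub-game. All other producers have the same value of $m_i$, and

$$
s\mu\,m_1=\mathbb E\min\{(Z_1-W)^+,sZ_1\},\qquad
\mu\,m_2=\mathbb EY_s,
$$

where $Y_s=\big(Z_2-(W+(s-1)Z_1)^+\big)^+$. The deviation is strictly unprofitable if

$$
sr_1-r<c(s-1).\tag{7}
$$

All $o(1)$ terms below are uniform in $s$ and in the price equilibrium. Choosing zero capacity is unprofitable because $r>c$ for large $N$.

### D.3 Larger capacities

Let $s=1+\delta$ with $\delta>0$. Proposition 1(b),(c) gives $r_1\le\max\{m_1,m_2\}$.

The integrand in $s\mu m_1$ exceeds its value at $s=1$ only when $W<0$, and then by at most $\delta Z_1$. Hence $sm_1-r\le\delta(\ell+o(1))$.

For $m_2$, note that $sY_s-Y_1\le\delta Y_1\le\delta Z_2\mathbf 1_{W<1}$. We use this bound when $W\ne0$. When $W=0$, we have $sY_s-Y_1=\delta g_\delta(Z_1,Z_2)$, where

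$$
g_\delta(z,z')=\frac{(1+\delta)(z'-\delta z)^+-z'}\delta=z'-\min\{z'/\delta,z\}-\min\{z',\delta z\}.
$$

Since $|g_\delta|\le1$, equations (4) and (5) give

$$
sm_2-r\le\delta\Big(\ell+\frac{u-\ell}\mu\,\mathbb Eg_\delta(Z,Z')+o(1)\Big).\tag{8}
$$

We now use log-concavity. The survival function of $F$ is log-concave and equals $1$ at $0$. It therefore crosses $e^{-z/\mu}$ at most once, from above, and the two functions have the same integral. It follows that every convex function has mean under $F$ at most its mean under the exponential law with mean $\mu$.

Let $E,E'$ be independent with that exponential law. Applying the comparison to each variable in turn gives

$$
\mathbb E(Z'-\delta Z)^+\le\mathbb E(E'-\delta E)^+=\frac\mu{1+\delta}.
$$

So $\mathbb Eg_\delta(Z,Z')\le0$, and $sr_1-r\le\delta(\ell+o(1))$. Since $\ell<c$, this proves (7) for $s>1$.

### D.4 Smaller capacities

Let $s=1-\delta$ with $0<\delta<1$. For $v\ge0$ and $z\in[0,1]$,

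$$
\min\{v,sz\}-s\min\{v,z\}\le\delta\,\mathbf 1_{0<v<z}.\tag{9}
$$

Taking $v=(Z_1-W)^+$ and $z=Z_1$, and using (4), gives $sm_1\le sr+\delta\,o(1)$. Also $Y_s-Y_1\le\delta\mathbf 1_{0<W<2}$, so $m_2\le r+\delta\,o(1)$. Producer 2 now has the largest capacity, so Proposition 1(b),(c) gives

$$
sr_2\le s\max\{m_1,m_2\}\le sr+\delta\,o(1).
$$

The deviator may earn more per unit than producer 2, and we must bound this advantage. Put

$$
A=A(l_1)\setminus\{2\},\qquad V=\Big(\frac1C-\sum_{j\in A}Z_j\Big)^+.
$$

Almost surely $1\notin A$. Proposition 1(a) and exchangeability give

$$
s\mu r_1\le l_1\,\mathbb E\min\{V,sZ_1\},\qquad
\mu r_2\ge l_1\,\mathbb E\min\{V,Z_2\}=l_1\,\mathbb E\min\{V,Z_1\}.
$$

By (9), $s\mu(r_1-r_2)\le\delta\Pr(0<V<Z_1)$. With $B=\{2,\dots,N\}\setminus A$, this event is $W-Z_1<\sum_{j\in B}Z_j<W$. The random set $B$ is independent of the outputs, so the probability is $o(1)$ by (6).

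Therefore $sr_1-r\le-\delta(r-o(1))$. Since $r\to u>c$, this proves (7) for $s<1$, and with it part 1 of Theorem 1.

Under the revenue formula of [1], one has $r_1=m_1$ for $s>1$ and $r_1=m_2$ for $s<1$. The bounds above cover that convention too.

### D.5 Uniqueness and social cost

Consider a symmetric profile with common capacity $y\ge0$. By Proposition 1, a producer who chooses $y'$ earns a profit of at least

$$
\mathbb E\min\Big\{\Big(1-y\sum_{j\ne1}Z_j\Big)^+,\,y'Z_1\Big\}-\gamma y',
$$

with equality at $y'=y$. If $y<C$, the right derivative at $y'=y$ is at least $\mathbb E[Z_1\mathbf 1_{W\le0}]-\gamma>0$. If $y>C$, the left derivative is at most $\mathbb E[Z_1\mathbf 1_{W<0}]-\gamma<0$. So only $y=C$ can be an equilibrium.

The planner's objective is convex, symmetric and coercive, so it has a minimizer with equal capacities. As a function of the common capacity, its left derivative at $C$ is $N(\gamma-\mathbb E[Z_1\mathbf 1_{W\le0}])<0$. Its right derivative is $N(\gamma-\mathbb E[Z_1\mathbf 1_{W<0}])>0$. Hence $(C,\dots,C)$ is optimal. This completes the proof of Theorem 1. ∎

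### D.6 Proof for Proposition 2

Construct $\nu$ as in D.1, but with $x$ near $0$, so that $u-\ell$ is arbitrarily close to $\lambda(0)=\rho_k$. Choose $c$ slightly above $\ell+(1-\beta)(u-\ell)$. Then $\ell<c<u$.

For every $\delta>0$ we have $g_\delta(z,z')\le z'-\min\{z,z'\}$, so $\mathbb Eg_\delta(Z,Z')\le(1-\beta)\mu$. Thus (8) again yields (7). No other step used log-concavity. The markup tends to $u-c$, which is arbitrarily close to $\beta\rho_k$. ∎

## Appendix E: Proof for Theorem 2

Start with a subsequence along which $\bar p$ tends to its upper limit. We pass to further subsequences freely. Order the capacities as $C_1\le\dots\le C_N$.

Profits are nonnegative and $\sum_i\pi_i\le1$. Hence $r_i\ge c$ for active $i$, and $\sum_iC_i\le1/\gamma$. Let $J=\{j:\pi_j\le2/N\}$, so that $|J|\ge N/2$. Every $j\in J$ has $C_j\le b:=2/(\gamma N)$, and no deviation earns it a profit above $2/N$.

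For any random variable $Y\in[0,1]$ and any nonempty index set $J'$, pairwise independence and the Cauchy–Schwarz inequality give

$$
\Big|\frac1{|J'|}\sum_{j\in J'}\mathbb E[Z_jY]-\mu\,\mathbb EY\Big|\le\frac\sigma{\sqrt{|J'|}}.\tag{10}
$$

**Step 1: if $Ny\to\infty$, then $\Pr(S\le1-y)\le c+o(1)$.**

A producer $j\in J$ that switches to capacity $y$ earns revenue at least $y\,\mathbb E[Z_j\mathbf 1_{S\le1-y}]$, by Proposition 1(a). Therefore $\mathbb E[Z_j\mathbf 1_{S\le1-y}]\le\gamma+2/(Ny)$. Average over $J$ and use (10).

In particular $\mathbf C\ne0$ for large $N$, so $\bar p$ is defined. Let $\tau$ be a producer with $r_\tau=m_\tau$, as in Proposition 1(c).

**Step 2: $c\le r_\tau\le\Pr(S\le1+C_\tau+b)+o(1)$.**

For $j\in J\setminus\{\tau\}$, let $S'$ be the generation of all producers other than $\tau$ and $j$. Exchanging $Z_\tau$ and $Z_j$ gives

$$
\mu m_\tau\le\mathbb E[Z_\tau\mathbf 1_{S'\le1}]=\mathbb E[Z_j\mathbf 1_{S'\le1}]\le\mathbb E[Z_j\mathbf 1_{S\le1+C_\tau+b}].
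$$

Average over $j$ and use (10).

**Step 3: if $NC_N\to\infty$, then $r_\tau\to c$.**

Suppose first that $NC_\tau\to\infty$. Choose $y$ with $Ny\to\infty$ and $y/C_\tau\to0$, and let some $j\in J$ switch to capacity $y$. This lowers $m_\tau$ by at most $y/C_\tau$. By Proposition 1(a),(b), the deviator earns at least $m_\tau-y/C_\tau$ per unit of expected generation. Hence $\mu y\,(m_\tau-y/C_\tau-c)\le2/N$, which gives the claim.

Suppose instead that $NC_\tau$ is bounded. Choose $y$ with $Ny\to\infty$ and $y/C_N\to0$. By Steps 1 and 2, it suffices to show that $\Pr(|S-1|\le y)\to0$.

For $j\in J$, exchangeability shows that $S+(C_N-C_j)(Z_j-Z_N)$ has the same law as $S$. If this variable is within $y$ of $1$, then

$$
\Big|Z_j-Z_N-\frac{1-S}{C_N}\Big|\le\frac{y+b}{C_N}.
$$

So $\Pr(|S-1|\le y)$ is at most the expected fraction of $(Z_j)_{j\in J}$ lying in a single random interval of length $o(1)$.

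Split $[0,1]$ into $M$ equal cells. By pairwise independence, the fraction in each cell converges in probability to a number at most $\|f\|_\infty/M$. For large $N$ the interval meets at most two cells. Letting $M\to\infty$ proves the claim.

**Step 4: $C_N\to0$.**

Suppose that $C_N$ stays bounded away from zero along a subsequence. By Step 3 and Proposition 1(b), $r_\tau\to c$ and $r_N\to c$. Assume that $C_\tau$ and $C_N$ converge. Put $i=N$ if $C_\tau\to0$, and $i=\tau$ otherwise. Then $C_i\to a>0$, and the profit of $i$ tends to zero.

Any fixed number of outputs converge in law to independent ones. Indeed, for bounded continuous $g_1,\dots,g_n$, exchangeability gives

$$
\mathbb E\prod_{l}g_l(Z_l)=\mathbb E\prod_l\Big(\frac1N\sum_jg_l(Z_j)\Big)+O(1/N),
$$

and each average converges in probability by pairwise independence.

By a diagonal argument, assume that the $n$-th largest capacity among the rivals of $i$ converges to $a_n$ for every $n$, and that their total capacity converges. Apart from the $n$ largest, the rivals generate an amount with variance at most $\sigma^2/(\gamma^2n)$. Hence $(Z_i,S_{-i})$ converges in law to $(Z,R)$, where

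$$
R=R_0+\sum_na_nZ^{(n)},
$$

$R_0$ is a constant, and $Z,Z^{(1)},Z^{(2)},\dots$ are independent with law $F$. The support of $R$ is an interval, possibly a point.

Let $\Gamma(y)=\mathbb E\min\{(1-R)^+,yZ\}-\gamma y$. Producer $i$ cannot gain by switching to $y$, so Proposition 1(a) gives $\Gamma(y)\le0$ for all $y>0$. Dividing by $y$ and letting $y\to0$ gives $\Pr(R<1)\le c$.

If $C_\tau\to0$, Step 2 gives $\Pr(R+aZ\le1)\ge c$. Otherwise $i=\tau$, and $m_\tau\to c$ gives $\Gamma(a)=0$. In either case $\Pr(R<1)>0$.

The support of $R$ thus contains a point below $1$ and, since $c<1$, a point at or above $1$. It therefore contains an interval immediately to the left of $1$. So $\Pr(R<1<R+aZ)>0$, which implies both

$$
\Pr(R+aZ\le1)<\Pr(R<1)\le c\quad\text{and}\quad\Gamma(a)<a\mu\Pr(R<1)-\gamma a\le0.
$$

This contradicts each of the two cases.

**Step 5: $\mathbb ES\to1$ and $\bar p\le r_\tau+o(1)$.**

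By Step 4, $\operatorname{Var}S\le C_N/\gamma\to0$. Since $0<c<1$, Steps 1 and 2 force $\mathbb ES\to1$.

Fix $\varepsilon\in(0,1)$. The function $p\mapsto\mathbb ES_{A(p)}$ is nondecreasing and left-continuous, and it vanishes at $0$. Let $p^*$ be the largest $p\in[0,1]$ at which it is at most $1-\varepsilon$.

The terms $C_jZ_j\mathbf 1_{p_j<p^*}$ are pairwise independent, so $\operatorname{Var}S_{A(p^*)}\le C_N/\gamma\to0$. Hence $q_\tau(p^*)\to1$, and Proposition 1(a) gives $r_\tau\ge p^*-o(1)$.

If $p^*<1$, the expected generation offered at prices at most $p^*$ is at least $1-\varepsilon$. So the expected generation offered above $p^*$ is at most $\varepsilon+o(1)$, and this also holds when $p^*=1$. Therefore

$$
\sum_j\pi_j\le p^*\,\mathbb ES+\varepsilon+o(1).
$$

Divide by $\mathbb ES$ and let $\varepsilon\to0$.

**Step 6: the moment bound.**

If $NC_N\to\infty$, Steps 3 and 5 give $\lim\bar p\le c<P_k(c)$. So assume that $NC_N$ is bounded.

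Since $\mathbb ES\to1$, the standard deviation $\Delta=\sigma(\sum_iC_i^2)^{1/2}$ of $S$ has order $N^{-1/2}$. Put $T_N=(S-\mathbb ES)/\Delta$. Its first $k$ moments are the same as for independent outputs. They converge to the Gaussian moments, because in the independent case the cumulant of order $j\ge3$ is $O((C_N/\Delta)^{j-2})$.

Let $(1-\mathbb ES)/\Delta$ converge to $x\in[-\infty,\infty]$. Apply Step 1 with $y=N^{-3/4}$, together with Step 2. Since $y$ and $C_\tau+b$ are $o(\Delta)$, for all real $x^-<x<x^+$ we get

$$
\Pr(T_N<x^-)\le c+o(1),\qquad c\le r_\tau\le\Pr(T_N\le x^+)+o(1).
$$

By Chebyshev's inequality, the first bound excludes $x=+\infty$ and the second excludes $x=-\infty$.

Choose $x^\pm$ outside the zeros of $H_d$. Then (1) and Step 5 give $L(x^-)\le c$ and $\lim\bar p\le U(x^+)$. Let $x^\pm\to x$. By Lemma 1, $L(x)\le c$, so $x\le x_c$, and

$$
\lim\bar p\le U(x)\le U(x_c)=P_k(c).\qquad\blacksquare
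$$
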